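\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\newenvironment{Proof}
{\par\noindent{\bf Proof.}}
{\hfill$\scriptstyle\blacksquare$\medskip}

\newtheorem{lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Def}{Definition}
\newcommand{\defemph}[1]{\textbf{#1}}

\begin{document}

\title{Totally vulnerable social networks:\\ the paradox of choice in every order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a social network game each player picks a product or abstains, and gains from the acquaintances who pick the same product. Answering a question of Apt, Markakis and Simon, Raskin and Nikitenkov built a network in which permitting one more product to one player unavoidably leads from a certain equilibrium to one that is worse for everybody.

We call a network totally vulnerable at an equilibrium if this happens for \emph{every} new permission, and keeps happening, in whatever order the permissions are given, until all players have all products.

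We determine asymptotically how many permissions such a network can lack. Consider directed networks with arbitrary non-negative weights, $N$ players and $k$ products, and put $\kappa=\min(k,N)$. The number is at most $N\log_2\kappa$, and for large $\kappa$ we construct examples with $N(\log_2\kappa-O(\log\log\kappa))$. For three products the maximum is $\Theta(N)$.
\end{abstract}

\section{Introduction}

Giving selfish players more options can hurt all of them. The classical example is due to Braess \cite{braess}, and it relies on congestion. The effect is harder to obtain in the social network games of Simon and Apt \cite{SA}, where a player can only benefit when others join him.

Apt, Markakis and Simon \cite{AMS} asked whether a social network can be \emph{vulnerable} in the strong sense: after one product is permitted to one player, every sequence of individual improvements leads from a given equilibrium to an equilibrium that is strictly worse for everyone. They proved that two products are not enough. Apt and Simon \cite{AS} found an example for the variant in which abstention is forbidden. Raskin and Nikitenkov \cite{RN} settled the original question with three products, using a construction they called a cascade.

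These examples concern a single, specially chosen permission. The example of \cite{RN} cannot be continued: it ends with a player who abstains, and no equilibrium is worse than that for him. They leave open whether more choice can be \emph{always} worse in a network where much choice remains to be added. We know of no earlier result on this question.

In this paper we show that it can, and find how much choice may remain. We require every missing permission to cause the paradox, whichever permissions were given before it. A short counting argument shows that the average player can then lack at most $\log_2k$ of the $k$ products. Our main result is that this is asymptotically exact when $k\to\infty$ and $k\leqslant N$. In particular, a network with $N$ players and $N$ products can lack $(1-o(1))N\log_2N$ permissions, each of which will hurt everybody whenever it is given.

There are then many more paradoxes than players, so they cannot have separate gadgets. Moreover, to meet the bound, a typical player must remember almost $\log_2k$ bits, although his own current choice has no effect on what he prefers. We use two constructions. A \emph{programmable cascade} runs a given algorithm under every order of improvements. A \emph{page} is a group of players who hold each other's choices in place by means of a short checksum.

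The spirits, the ranks and the three types of edges in the cascade are adapted from \cite{RN}. Waiting for an acknowledgement of each signal is the usual method of asynchronous circuits \cite{MB}. Pages draw on two familiar ideas: almost orthogonal random vectors, as in associative memories \cite{Hop}, and the use of codes to obtain networks with many fixed points \cite{GRR}.

\section{Basic definitions}

\subsection{Social network}

Let $V$ be a set of $N$ players and $\Pi$ a set of $k$ \defemph{products}. For distinct players $u,v$ let $\omega(u,v)\geqslant0$ be the weight of the edge from $u$ to $v$. There are no loops. Each player $v$ has a non-empty set $P(v)\subseteq\Pi$ of \defemph{available} products. A \defemph{threshold} $\theta(v,t)>0$ is fixed in advance for every player and every product, available or not.

\begin{Def}
These data form a \defemph{social network} $S$. A pair $(v,t)$ with $t\notin P(v)$ is \defemph{missing}. An \defemph{expansion} of $S$ is obtained by permitting one missing pair, that is, by adding $t$ to $P(v)$.
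\end{Def}

\subsection{The game on a social network}

In a \defemph{position} $s$ each player $v$ either uses a product $s_v\in P(v)$ or refuses to use any. Refusal pays $0$, and using $t$ pays
\[
p_v(s)=\sum_{u\ne v:\ s_u=t}\omega(u,v)-\theta(v,t).
\]
We write $s'<s$ if $p_v(s')<p_v(s)$ for all $v$.

\begin{Def}
An \defemph{improvement} is a change of one player's choice that strictly increases his payoff. A position without improvements is an \defemph{equilibrium}. It is \defemph{strict} if every change of one player's choice decreases his payoff. An \defemph{improvement path} is a maximal sequence of improvements.
\end{Def}

This is the model of \cite{RN}. In \cite{AMS,SA} weights and thresholds are normalised, and players without incoming edges are treated separately. Our examples have no such players and can be normalised by scaling.

Logarithms are binary, and $[\,\cdot\,]$ is the indicator of a statement. We use Hall's marriage theorem and Hoeffding's inequality: a sum of at most $n$ independent uniform signs exceeds $a$ in absolute value with probability at most $2e^{-a^2/(2n)}$.

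\section{Paradoxes in every order}

The next definition is recursive in the number of missing pairs. It holds vacuously when there are none.

\begin{Def}
A network $S$ is \defemph{totally vulnerable} at its equilibrium $s$ if for every expansion $S'$ each improvement path in $S'$ starting at $s$ is finite and ends in a position $s'$ such that
\begin{enumerate}
\item $s'<s$, and $s'$ is an equilibrium of both $S$ and $S'$;
\item $S'$ is totally vulnerable at $s'$.
\end{enumerate}
The number of missing pairs is the \defemph{depth} of $S$. We denote by $D(N,k)$ the largest depth of a network with $N$ players and $k$ products that is totally vulnerable at some equilibrium.
\end{Def}

Vulnerability in the sense of \cite{RN} asks only for the first condition, and only for one expansion.

\begin{Theorem}\label{main}
Let $\kappa=\min(k,N)$. Then $D(N,k)\leqslant N\log\kappa$. Conversely, there are absolute constants $c_1,c_2,N_0>0$ such that for $k\geqslant3$ and $N\geqslant N_0$
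\[
D(N,k)\geqslant\max\{\,c_1N,\ N(\log\kappa-c_2\log\log\kappa)\,\}.
\]
In the examples all thresholds are equal and all the equilibria reached are strict.
\end{Theorem}

Thus $D(N,k)=\Theta(N\log\kappa)$ for $k\geqslant3$ and $N\geqslant N_0$, and $D(N,k)\sim N\log\kappa$ as $\kappa\to\infty$. We prove the upper bound at once, since it shows what the examples have to do: the equilibrium must record which pairs have been permitted.

\begin{lemma}\label{upper}
\emph{(on the depth)} $D(N,k)\leqslant N\log\kappa$.
\end{lemma}
\begin{Proof}
Let $S$ be totally vulnerable at $s$, and let $O\neq\varnothing$ be its set of missing pairs. For each $T\subseteq O$ permit the pairs of $T$ in some order, each time following an improvement path made of best responses. Let $s_T$ be the resulting equilibrium.

Call $(v,t)\in O$ tempting at $s_T$ if $v$ would gain by switching to $t$. The pairs of $T$ are not tempting. All other pairs of $O$ are: otherwise, permitting such a pair would give a path of length zero, on which nobody loses. So $s_T$ determines $T$.

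Let $T\ne O$. The payoffs at $s_T$ exceed those at a later equilibrium, which are non-negative, so nobody refuses at $s_T$. A product without users pays less than refusal and is never a best response. Hence $s_T$ contains only products used in $s$, and there are at most $\kappa$ of these. Finally, the players do not all use the same product, since some pair is tempting. Therefore $2^{|O|}-1\leqslant\kappa^N-1$.
\end{Proof}

\section{A programmable cascade}

From now on $k\geqslant3$, and A, B, C are three fixed products. We first describe the behaviour we want, and then build a network that has it.

\subsection{Systems of rules}

\begin{Def}
A \defemph{system} consists of finitely many objects of the following kinds.
\begin{enumerate}
\item \defemph{Outer players}. Each outer player $v$ has a non-empty set of \defemph{working} products, not containing \emph{A}, and a real \defemph{bias} $b(v,t)$ for each of them.
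\item \defemph{Registers} $y\in\{0,1\}$. Each has a \defemph{colour}, which is a product other than \emph{A}.
\item Non-negative weights $\omega(u,v)$ between distinct outer players and $\omega(y,v)$ from registers to outer players. A register with a non-zero weight is a \defemph{lamp}.
\item \defemph{Rules}. A rule has a colour $t\ne\mathrm A$ and a \defemph{guard}
\begin{equation}\label{guard}
\sum_{u\text{ outer}}a_u[u\text{ uses }t]+\sum_{y\text{ of colour }t}c_y\,y\ \geqslant\ d
\end{equation}
with integers $a_u\geqslant0$ and arbitrary integers $c_y,d$. It assigns constants to at most three distinct registers, at most one of which is a lamp.
\item \defemph{Counters}. For each colour $t$, some registers of that colour, none of them a lamp, hold the binary digits of a number $Z_t$.
\end{enumerate}
\end{Def}

Some pairs formed by an outer player and one of his working products may be declared missing. A \defemph{configuration} gives each register a value and each outer player a working product that is not missing for him. The \defemph{score} of a working product $t$ for an outer player $v$ is
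\[
F_v(t)=b(v,t)+\sum_{u\ne v}\omega(u,v)[u\text{ uses }t]+\sum_{y\text{ of colour }t}\omega(y,v)\,y .
\]
A \defemph{step} is either the execution of a rule whose guard holds, or a \defemph{move} of an outer player to a non-missing working product with a higher score. A configuration without steps is \defemph{final}.

\begin{Def}
A configuration is \defemph{regular} if no infinite sequence of steps starts at it, and the following hold in it and in all configurations reachable from it.
\begin{enumerate}
\item[(R1)] At most one guard holds, and no move makes that guard false.
\item[(R2)] No outer player has equal scores for his current product and for another non-missing working product.
\end{enumerate}
\end{Def}

\subsection{Types of players}

To turn a system into a network, we add players of two types to the outer players. All thresholds are $1$. Every product is available to every player, except for the pairs declared missing.

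A \defemph{spirit} has one working product. There are two spirits for each product.

A \defemph{switch} of type $(\alpha|\beta)$ has two working products $\alpha\ne\beta$. Its state $z$ is $0$ when it uses $\alpha$ and $1$ when it uses $\beta$.

\subsection{Types of edges}\label{edges}

Edges with the same ends are merged by adding their weights.

The \defemph{control} edges carry the computation. They are described below, together with the biases of the switches. Spirits have bias $0$ and no incoming control edges. For any player, the score of a working product is its bias plus the weight of the incoming control edges from its users.

The \defemph{emotional} edges make the payoffs depend on the counters. Their weights are multiples of a number $\eta>0$. We take $\eta$ so small that their total weight is less than every non-zero difference between two scores of a player. There are finitely many such differences.

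The \defemph{inclination} edges keep players on their working products. For each working product $t$, the player $v$ has an edge of weight $K+b(v,t)$ from a spirit of $t$ other than himself. Here $K$ exceeds $1+\max|b|$ plus the total weight of all control and emotional edges.

Suppose that all players use working products. By the choice of $K$, each working product pays more than refusal and more than any non-working product, so this situation persists. By the choice of $\eta$, two working products with different scores are ranked by payoff as they are by score. Hence, when no player has a tie involving his current product, \emph{the improvements are exactly the changes to an available working product with a higher score}.

Let $e_t$, $t\in\Pi$, be the standard basis of $\mathbb R^\Pi$. For switches $u,v$ of types $(\alpha|\beta)$ and $(\alpha'|\beta')$ put $\chi(u,v)=\langle e_\beta-e_\alpha,\,e_{\beta'}-e_{\alpha'}\rangle$. The \defemph{incentive} of a switch is the score of its state $1$ minus the score of its state $0$.

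\begin{lemma}\label{switch}
\emph{(on switches)}
Let $v,u_1,\dots,u_n$ be distinct switches, and let $c_i,d$ be integers with $c_i\,\chi(u_i,v)>0$. Control edges from the $u_i$ and biases of $v$ can be chosen so that the incentive of $v$ is $\sum_ic_iz_{u_i}-d+\frac12$.
\end{lemma}
\begin{Proof}
An edge of weight $c_i/\chi(u_i,v)$ adds $c_iz_{u_i}$ and a constant to the incentive. The biases correct the constant.
\end{Proof}

Call two types \defemph{adjacent} if they have the same first product or the same second product. Then $\chi>0$, so a switch can be made to copy the state of a switch of an adjacent type. Any two types are joined by a chain of adjacent types
\begin{equation}\label{chain}
(\alpha|\beta),\quad(\alpha|\gamma),\quad(\alpha'|\gamma),\quad(\alpha'|\beta'),\qquad\text{where }\gamma\notin\{\alpha,\alpha'\}.
\end{equation}

\subsection{Components of the cascade}

\subsubsection{Latches}

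A \defemph{latch} of type $(\alpha|\beta)$ consists of two switches of this type, its \defemph{input} and its \defemph{output}. They have zero biases and are joined by control edges of weight $1$ in both directions. A register of colour $t$ is represented by one latch of each type $(\alpha|\beta)$ with distinct $\alpha,\beta\in\{\mathrm A,\mathrm B,\mathrm C,t\}$. This makes at most twelve latches.

\subsubsection{Ranks}

A rule of colour $t$ is represented by a \defemph{rank}, which is the following sequence of switches.
\begin{enumerate}
\item The \defemph{head} and the \defemph{holder}, both of type $(\mathrm A|t)$.
\item The \defemph{first brake}, of type $(\mathrm B|\mathrm A)$.
\item A \defemph{pusher} and a \defemph{checker} for each latch of each register that the rule assigns. Suppose that the latch must end up using $\beta$, and that its other working product is $\alpha$. Then both switches have type $(\gamma|\beta)$ for some $\gamma\notin\{\alpha,\beta\}$. A control edge of weight $2$ goes from the pusher to the input of the latch.
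\item The \defemph{last brake}, of type $(\mathrm B|\mathrm A)$.
\end{enumerate}
Between consecutive switches of non-adjacent types we insert two more, as in \eqref{chain}. The length of a rank is bounded by an absolute constant.

The incentives are set by Lemma~\ref{switch}. A checker prefers state $1$ exactly when its pusher is in state $1$ and the output of its latch uses $\beta$. Every other switch, except the head, prefers the state of its predecessor. The incentive of the head is
\begin{equation}\label{head}
G-d+\tfrac12+Mz_{\rm holder}-3M\sum_{u}z_u .
\end{equation}
Here $G$ is the left side of \eqref{guard}, and $M$ is an integer exceeding all possible values of $|G-d|$. The sum runs over all brakes of all ranks, except the first brake of the head's own rank.

Let us check that \eqref{head} can be realised. The holder has $\chi>0$ with the head, and the brakes have $\chi<0$. An outer player $u$ never uses A, so an edge of weight $a_u$ from him gives his term of $G$. For the registers fix $t^*\in\{\mathrm B,\mathrm C\}\setminus\{t\}$. The head reads $y$ from the output of its latch $(t^*|t)$ if $c_y>0$, and of its latch $(t|t^*)$ if $c_y<0$.

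No switch ever has a tie. In a rank the incentives are not integers, and in a latch they are odd.

\subsection{General arrangement of the cascade}

The cascade consists of the spirits, the latches and the ranks. The weights between outer players become control edges. For a lamp $y$ of colour $t$, the weight $\omega(y,v)$ becomes a control edge from the output of its latch $(\mathrm A|t)$. Since A is not a working product of $v$, the outer players get the scores $F_v$.

It remains to place the emotional edges. For each player $v$ choose $\gamma\in\{\mathrm A,\mathrm B,\mathrm C\}$ that is not a working product of $v$. For each working product $t$ of $v$, take the counter $Z_t$, or $Z_{\mathrm C}$ if $t=\mathrm A$. The digit of value $2^j$ of this counter sends $v$ an edge of weight $2^j\eta$ from the output of its latch $(\gamma|t)$. By the choice of $\gamma$, this edge is not a loop.

A configuration $x$ defines a position $\widehat x$. The outer players use their products from $x$, and the spirits use their working products. Both switches of every latch have the state of its register, and all switches of all ranks have state $0$.

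\subsection{Properties of the cascade}

\begin{Theorem}\label{cascade}
\emph{(on the programmable cascade)}
For a system with $J$ registers and rules in total, the cascade has $O(k+J)$ players. Its weights do not depend on which pairs are missing, and it has the following properties.
\begin{enumerate}
\item If $x$ is regular, every improvement path from $\widehat x$ is finite and ends in $\widehat{x'}$ for a final configuration $x'$ reachable from $x$. If $x$ is regular and final, then $\widehat x$ is a strict equilibrium.
\item If all counters hold the same number $Z$ in $x$, then $p_v(\widehat x)$ equals $K_v+\eta Z$ for a player $v$ of the cascade, and $K_v+\eta Z+F_v(x_v)$ for an outer player. The numbers $K_v$ do not depend on $x$.
\end{enumerate}
\end{Theorem}
\begin{Proof}
The size and the independence of the missing pairs are clear from the construction.

In $\widehat x$ the players who can improve are the outer players who have a move, and the head of the rule whose guard holds, if there is one. There are no ties, by (R2). This gives the claim about final configurations.

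Suppose that a guard holds. By (R1), moves of outer players keep it true and the other guards false. So in the cascade only its head can act, then its holder, and so on up to its first brake. No latch has changed so far. From now on the first brake keeps all other heads in state $0$, and the holder keeps this head in state $1$ until the last brake acts. By \eqref{head}, neither fact depends on the guards.

The wave of ones continues along the rank. When it reaches a pusher, either the latch already uses the required product, or its input and then its output change to that product. Only then can the checker act. So all assignments are complete when the last brake changes to $1$.

The last brake returns the head to $0$, and a wave of zeros passes along the rank in the same order. The latches keep their states, because a pusher in state $0$ supports neither of their working products. All heads stay in state $0$ until the last brake returns to $0$. At that moment the position again corresponds to a configuration.

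During this whole process exactly one player of the cascade can improve at each moment, and the cascade makes boundedly many improvements. The outer players may move in between. Their scores are affected by at most one improvement in the cascade, namely that of one output belonging to the assigned lamp. Regard the rule as executed at that moment or, if no lamp changes, when the first brake changes to $1$. By (R1) its guard still holds then. In this way the improvement path follows a sequence of steps of the system, and (R2) continues to exclude ties.

Since $x$ is regular, the path is finite. It cannot stop while a rank is active or a step is possible. This proves the first property.

For the second property, each working product receives emotional weight $\eta Z$. A spirit has score $0$, and a switch of a latch has score $1$ in either state. A switch of a rank uses its first product. Among the players who send it control edges, those whose choice depends on $x$ never use this product: it is A for a head and $\gamma$ for a checker, and the other switches have no such edges. So its score is constant.
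\end{Proof}

\begin{lemma}\label{rest}
\emph{(on resting configurations)}
Let $O$ be the set of missing pairs of a system. Suppose that for each set $T\subseteq O$ of permitted pairs we have a non-empty family of regular final configurations, called \defemph{resting}, with these properties.
\begin{enumerate}
\item In them all counters hold $|O\setminus T|$, and no pair of $O$ is in use.
\item The score of an outer player's current product is the same in all resting configurations, for all $T$.
\item When one more pair is permitted, a resting configuration remains regular, and all final configurations reachable from it are resting for the enlarged set.
\end{enumerate}
Then the network is totally vulnerable at $\widehat x$ for any $x$ that is resting for $T=\varnothing$. Its depth is $|O|$, and all the equilibria reached are strict.
\end{lemma}
\begin{Proof}
By Theorem~\ref{cascade}, after each expansion every improvement path leads to the position of a resting configuration, and every payoff drops by $\eta$. This position is a strict equilibrium. It uses no pair of $O$, so it is also an equilibrium of the previous network.
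\end{Proof}

\subsection{Programs}

A \defemph{command} is one of the following: assign a constant to a register; wait until a guard holds; branch according to which of two guards of the same colour holds. A branch will be called only when exactly one of its guards holds.

\begin{lemma}\label{program}
\emph{(on programs)}
Fix a deterministic algorithm. Suppose that it uses $O(J)$ bits of memory, including its input, and calls commands by their numbers in a list of length $O(J)$. Then it can be run by $O(J)$ additional registers and rules.
\end{lemma}
\begin{Proof}
Take a one-tape Turing machine with a binary alphabet for the algorithm, and keep its tape in registers of colour C. Draw a flowchart with a node for each pair of a machine state and a tape position. Add a binary decision tree that reads the number of a command from a fixed part of the tape. Its leaves are the commands, and they return to one of two fixed nodes according to their outcome. The flowchart has $O(J)$ nodes and arrows.

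Give each node a \defemph{marker}: a register of the same colour as the conditions tested at the node (C if there are none). Each arrow becomes a rule. Its guard says that the marker is $1$ and that the condition of the arrow holds. This is one inequality \eqref{guard} if the marker has a large coefficient. The rule clears the marker, makes at most one further assignment, and sets the marker of the next node. An arrow that stops the program sets no marker.
\end{Proof}

The outer players who initially have missing pairs will be called \defemph{customers}. Programs are started as follows. For each product $t$ that occurs in these pairs there is a register $R_t$ of colour $t$ and a \defemph{start rule}. Its guard is ``$R_t=1$ and some customer uses $t$''. It clears $R_t$ and sets the first marker. The program is \defemph{idle} if no marker is set, all $R_t$ equal $1$, and its memory and scratch registers have their initial contents.

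\section{A page}\label{pages}

A latch spends two players on one stored value. Storing products in this way would lose a factor of two in Theorem~\ref{main}. We now build a memory that spends $1+o(1)$ players per stored product.

\subsection{Components of a page}

Let $q$ be a sufficiently large integer, and put
\[
\ell=\lceil\log q\rceil,\quad H=\ell^5,\quad L=Hq,\quad\mu=200\ell,\quad m=20\mu,\quad\rho=13\ell^3 .
\]
The products are A, B, C and $2q$ others, called \defemph{goods}. A \defemph{cell} is an outer player whose working products are C and all the goods. A \defemph{slot} is a pair of cells $u,\bar u$. A \defemph{block} consists of $q$ slots, and a \defemph{page} of $H$ blocks. The $L$ slots of a page are ordered block by block. In an \defemph{arrangement} of a page, each good is used by exactly one cell of each block.

Give the cells vectors $\varphi_u\in\{-1,1\}^m$ such that $\varphi_{\bar u}=-\varphi_u$ and
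\begin{equation}\label{orth}
\Bigl|\sum_{j\in I}\varphi_u(j)\varphi_w(j)\Bigr|\leqslant\mu
\end{equation}
for all cells $u,w$ in different slots and all intervals $I\subseteq\{1,\dots,m\}$. Independent uniform vectors for the slots have this property with positive probability. Indeed, there are at most $L^2m^2\leqslant q^3$ conditions, and each fails with probability at most $2e^{-5\ell}$.

\begin{Def}
An arrangement is \defemph{balanced} if, for each good and each initial segment of the slots, the sum of $\varphi_u$ over the users of the good in the segment has all coordinates at most $4\ell^3$ in absolute value.
\end{Def}

\begin{lemma}\label{balance}
\emph{(on balancing)}
Every arrangement can be made balanced by exchanging the two goods inside some of the slots.
\end{lemma}
\begin{Proof}
Make the exchanges independently with probability $1/2$. Each coordinate in question becomes a sum of at most $H$ independent uniform signs. It violates the bound with probability at most $2e^{-8\ell}$, and there are $2qLm\leqslant q^3$ such coordinates.
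\end{Proof}

Cells $u,w$ in different slots of a page are joined by the weights
\[
\omega(w,u)=\mu-\langle\varphi_u,\varphi_w\rangle ,
\]
which are non-negative by \eqref{orth}. There are no edges inside a slot.

For each working product $t$ of the cells, the page has the following lamps of colour $t$. The \defemph{nudge} $\nu_t$ has weight $\frac12$ to every cell. For each coordinate $j$ there are $2\rho$ \defemph{plus} lamps, with weight $1$ to the cells with $\varphi_u(j)=1$, and $2\rho$ \defemph{minus} lamps, with weight $1$ to the other cells.

These lamps show an integer vector $Y_t\in[-\rho,\rho]^m$, the \defemph{checksum}, when for each $j$ exactly the first $\rho+Y_t(j)$ plus lamps and the first $\rho-Y_t(j)$ minus lamps are on. They then contribute $m\rho+\langle\varphi_u,Y_t\rangle$ to $F_u(t)$. Changing a coordinate by one takes two assignments. Each cell is affected by only one of them, so in between it sees either the old checksum or the new one.

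Put $h_t=H$ for goods and $h_{\mathrm C}=0$, and give the cells the biases $b(u,t)=-m\rho-\mu h_t$. Let $n_t$ be the number of cells of the page that use $t$, and let $X_t$ be the sum of their vectors. Summing $\mu-\langle\varphi_u,\varphi_w\rangle$ over all these cells $w$ and removing the terms $w=u,\bar u$, we obtain
\begin{equation}\label{score}
F_u(t)=\langle\varphi_u,Y_t-X_t\rangle+(m-\mu)[u\text{ uses }t]-(m+\mu)[\bar u\text{ uses }t]+\varepsilon_t ,
\end{equation}
where $\varepsilon_t=\mu(n_t-h_t)+\nu_t/2$. Thus, when the checksums are correct, each cell behaves as if it had a loop of weight $m-\mu$.

\subsection{Properties of a page}

A page is \defemph{at rest} if its cells form a balanced arrangement, $Y_t=X_t$ for all $t$, and the nudges are off. Then every cell has score $m-\mu$ for its own product and at most $0$ for the others. A page has $2L$ cells but only $O(qm\rho)=O(L/\ell)$ lamps. Nevertheless, the lamps can steer each cell separately.

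\begin{lemma}\label{write}
\emph{(on rewriting)}
A page at rest can be brought to rest in any prescribed balanced arrangement by a sequence of lamp assignments and waits for guards of the form $n_t\geqslant n$. Whatever the timing of the moves, they are finite in number and the following hold throughout.
\begin{enumerate}
\item Each cell uses its old product, its new product, or \emph{C}.
\item No cell has a tie involving its current product.
\item No cell can move while the guard of the current wait holds.
\end{enumerate}
\end{lemma}
\begin{Proof}
We treat the slots in order. A slot that must change from $(t_1,t_2)$ to $(t_1',t_2')$ passes through
\[
(t_1,t_2),\quad(\mathrm C,t_2),\quad(\mathrm C,t_2'),\quad(t_1',t_2').
\]
The middle change is omitted if $t_2=t_2'$. In each elementary change one cell $u$ goes from $\alpha$ to $\beta$, while $\bar u$ uses a third product.

At every stage at most one block is partly rewritten, and a good has at most two users in it. Hence $|n_t-h_t|\leqslant1$ and $|\varepsilon_t|\leqslant2\mu$. The vector $X_t$ is made up of an initial segment of the new arrangement, a final segment of the old one, and at most one more cell. So its coordinates are at most $4\ell^3+8\ell^3+1\leqslant\rho-2$ in absolute value, and the lamps can show all the checksums used below.

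An elementary change starts with correct checksums and with the nudges off. It has three phases. Vectors are added and subtracted one coordinate at a time, in increasing order of the coordinates.
\begin{enumerate}
\item[(a)] Switch $\nu_\beta$ on. Add $\varphi_u$ to $Y_\beta$, and then add it again.
\item[(b)] Wait until $n_\beta$ exceeds the value it had before phase (a).
\item[(c)] Subtract $\varphi_u$ from $Y_\alpha$, then subtract it from $Y_\beta$. Switch $\nu_\beta$ off.
\end{enumerate}
We show by induction on time that the only move is that of $u$ from $\alpha$ to $\beta$, made in phase (a) or (b).

\emph{Cells in other slots.} Both before and after the move of $u$, each $Y_t-X_t$ is a sum of at most two restrictions of $\pm\varphi_u$ to intervals. By \eqref{orth} and \eqref{score}, such a cell has score at least $m-5\mu=15\mu$ for its own product and at most $4\mu$ for any other. It stays.

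The scores of $u$ and $\bar u$ do not depend on the choice of $u$. So for these two cells we may evaluate \eqref{score} as if $u$ still used $\alpha$.

\emph{The cell $\bar u$.} Its own product has score at least $m-3\mu$. The first term of \eqref{score} is at most $m$ for $\alpha$, where it is outweighed by $-(m+\mu)$. It is at most $0$ for all other products. So every alternative has score at most $2\mu$, and $\bar u$ stays.

\emph{The cell $u$.} Products other than $\alpha$ and $\beta$ always have score at most $2\mu$. In phases (a) and (b) the score of $\alpha$ is a constant integer between $m-3\mu$ and $m+\mu$. The score of $\beta$ starts at most at $2\mu$, never decreases, and reaches at least $2m-2\mu>m+\mu$. Once the nudge is on, it is not an integer. So there is no tie, the only possible move is to $\beta$, and it is not reversed. This move is available in phase (b) if it has not been made earlier, and the wait ends only after it.

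In phase (c) the score of $\alpha$ first falls to at most $\mu$, while that of $\beta$ is unchanged. Afterwards the score of $\beta$ remains at least $m-2\mu$. So $u$ stays at $\beta$.

After phase (c) the checksums are correct again, and the next change can begin.
\end{Proof}

\section{Examples of totally vulnerable networks}

We can now prove the lower bounds of Theorem~\ref{main}. It is enough to use \emph{at most} $N$ players and $k$ products. Spare players become outer players with the single working product B. Spare products are made available to everybody. They have no users and pay less than refusal, so they are never adopted.

\subsection{Three products}

Take $n$ customers with working products B and C, and let C be missing for each of them. The customer $i$ has his own lamp $y_i$ of colour C, and the scores
\[
F_i(\mathrm B)=0,\qquad F_i(\mathrm C)=2y_i-1 .
\]
In a resting configuration all customers use B, the program is idle, and the counters hold the number of missing pairs. The lamp $y_i$ is on exactly when C is still missing for $i$.

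When C is permitted to a customer $i$, he moves to it and the program starts. It finds $i$ by branching, for each $j$, between ``$j$ uses C'' and ``some customer other than $j$ uses C''. Then it clears $y_i$ and waits until all customers use B. Finally it decreases the counters by one and becomes idle.

The only moves are those of $i$ to C and back. The second move cannot happen during the search, and it falsifies no guard used later. There are no ties. So the conditions of Lemma~\ref{rest} hold. By Lemma~\ref{program} and Theorem~\ref{cascade} the network has $O(n)$ players. Its depth is $n$, which proves $D(N,k)\geqslant c_1N$.

\subsection{Many products}

Now we cannot afford a lamp for each missing pair. Instead, the \emph{place} of a good in a block will tell almost $\log q$ customers whether to want it. We keep the notation of Section~\ref{pages} and put
\[
g=\lfloor(1-1/\ell)\,q/\ell^2\rfloor,\qquad r=\lfloor\log(q/\ell^5)\rfloor .
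\]
Choose disjoint \defemph{groups} $G_1,\dots,G_g$ of $2\ell^2$ goods each. Number the slots of each block by $1,\dots,q$.

\begin{lemma}\label{labels}
\emph{(on labels)}
There are maps $\lambda_1,\dots,\lambda_g:\{1,\dots,q\}\to\{0,1\}^r$ with the following property. Let a word $w_t\in\{0,1\}^r$ be given for each good $t$ in each group. Then all $2q$ goods can be placed in the slots of a block, two per slot, so that each $t\in G_j$ lies in a slot $\sigma$ with $\lambda_j(\sigma)=w_t$.
\end{lemma}
\begin{Proof}
Choose all labels $\lambda_j(\sigma)$ independently and uniformly. Fix $n\geqslant1$ groups and one word for each of them. Call a slot suitable if, for at least one of these groups, its label is the chosen word. Fix also a set $U$ of $n\ell^2$ slots. At least $q/\ell$ slots lie outside $U$. The probability that none of them is suitable is at most
\[
(1-2^{-r})^{nq/\ell}\leqslant e^{-n\ell^4}.
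\]
There are at most $(g2^r)^nq^{n\ell^2}\leqslant e^{n\ell(\ell^2+2)}$ choices of the groups, the words and $U$. For large $q$ the sum of all these probabilities over $n\geqslant1$ is less than $1$. So we can fix labels for which any $n$ groups and words have more than $n\ell^2$ suitable slots.

A set of goods drawn from exactly $n$ groups has at most $2n\ell^2$ elements. Taking one of them from each group, we see that more than $n\ell^2$ slots, with two places each, are acceptable to some element of the set. Hall's theorem places all goods of the groups. The other goods take the remaining places.
\end{Proof}

\subsubsection{General arrangement}

Take $\pi$ pages with the same vectors $\varphi_u$, and one more lamp $y_t$ of colour $t$ for each good $t$. Each block has $gr$ customers, indexed by $j\leqslant g$ and $i\leqslant r$. The working products of the customer $v=(j,i)$ are B and the goods of $G_j$. All these goods are initially missing for him.

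This customer \defemph{watches} the cells of his block that lie in slots $\sigma$ for which the $i$th bit of $\lambda_j(\sigma)$ is $1$. He has an edge of weight $3$ from each of them, and an edge of weight $2$ from $y_t$ for each $t\in G_j$. His biases are chosen so that
\begin{equation}\label{customer}
F_v(\mathrm B)=0,\qquad F_v(t)=-4+2y_t+3\cdot\#\{\text{watched cells using }t\}.
\end{equation}

In an arrangement, the \defemph{word} of a good $t\in G_j$ in a block is $\lambda_j(\sigma)$, where $\sigma$ is its slot. A configuration is resting if the following hold.
\begin{enumerate}
\item All customers use B, all $y_t$ are on, the program is idle, and the counters hold the number of missing pairs.
\item All pages are at rest.
\item In each block, the $i$th bit of the word of $t\in G_j$ is $1$ exactly when $t$ is still missing for the customer $(j,i)$ of that block.
\end{enumerate}
By Lemmas~\ref{labels} and~\ref{balance}, resting configurations exist for every set of permitted pairs, since exchanges inside slots do not change the words. In them a customer has score $1$ for each missing good and $-2$ for each permitted good of his group. So they are final and regular. Every customer has current score $0$ and every cell has current score $m-\mu$. This gives the first two conditions of Lemma~\ref{rest}.

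\subsubsection{The program}

Suppose that a good $t$ is permitted to a customer $v=(j,i)$. The only step is his move to $t$, and after it the only step is the start rule for $t$. The program then acts as follows.
\begin{enumerate}
\item It finds $t$ and $v$, and reads the arrangement of the page containing the block of $v$.
\item It switches $y_t$ off and waits until all customers use B.
\item By exhaustive search it finds a balanced arrangement of this page in which the $i$th bit of the word of $t$ in the block of $v$ is $0$, and all other bits of all words are unchanged. One exists by Lemmas~\ref{labels} and~\ref{balance}.
\item It rewrites the page as in Lemma~\ref{write}.
\item It switches $y_t$ on, decreases the counters by one, and becomes idle.
\end{enumerate}

\begin{lemma}\label{size}
\emph{(on the size of the program)}
The whole system needs only
\[
J=O\bigl(\pi L/\ell+q(\ell^6+\log\pi)\bigr)
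\]
registers and rules. Its branches depend on outer players only in stage 1.
\end{lemma}
\begin{Proof}
For each colour $t$, keep a scratch number $Q_t$ in $O(H\ell+\log\pi)$ registers of that colour. Each counter needs $O(\ell+\log\pi)$ registers, and each page has $O(L/\ell)$ lamps. Assignments to all these registers and to the $R_t$ and $y_t$, and branches on their values, make $O(J)$ commands. In particular, the program can find $t$ as the good with $R_t=0$.

\emph{Reading the players.} Let $U_0,\dots,U_{h-1}$ be disjoint sets of outer players, each numbered by $0,\dots,n-1$ and each containing exactly one user of $t$. Let $E$ be the integer whose digits in base $n$ are the numbers of these users. Give the player number $a$ of $U_f$ the coefficient $an^f$. Then $E$ is the sum of the coefficients of the users of $t$. With the coefficients $(n-1-a)n^f$, the same sum is $E'=n^h-1-E$. So
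\[
E-Q_t\geqslant0\qquad\text{and}\qquad E'+Q_t\geqslant n^h
\]
are guards of colour $t$, and exactly one of them holds. Binary search with this one branch command determines $E$.

Applied to the set of all customers, with $h=1$, this finds $v$. Applied to the $H$ blocks of a page, it finds all places of a good in the page. So reading takes $O(\pi q)$ commands. The waits of Lemma~\ref{write} take $O(\pi q)$ more, since they can be written as $n_t-Q_t\geqslant0$. The wait in stage 2 is one command.

\emph{Reading the labels.} The table of all labels is too long for the memory, so we put it into coefficients. Write $\lambda_j$ as an integer $\Lambda_j<2^{qr}$. Take scratch registers $\xi_1,\dots,\xi_g$ and a $qr$-bit scratch number $Q$, all of colour C. Use a branch between
\[
\sum_j\Lambda_j\xi_j-Q\geqslant0\qquad\text{and}\qquad Q-\sum_j\Lambda_j\xi_j\geqslant1 .
\]
With only $\xi_j$ set, binary search recovers $\lambda_j$. This takes $O(q\ell)$ registers and commands.

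\emph{Memory.} The input of the algorithm consists of $q$, $\pi$ and the vectors $\varphi_u$. Besides these, it stores two arrangements of one page, their words and checksums, one map $\lambda_j$ at a time, and a few indices and numbers being searched for. This is $O(L\ell+\log\pi)=O(J)$ bits. The exhaustive search reuses its space, and the commands of Lemma~\ref{write} are generated one at a time. Lemma~\ref{program} now applies.
\end{Proof}

\begin{lemma}
The network of this system is totally vulnerable, with depth $2\ell^2gr\cdot\pi H$.
\end{lemma}
\begin{Proof}
There are $\pi H$ blocks, each with $gr$ customers who lack $2\ell^2$ goods each. It remains to check the third condition of Lemma~\ref{rest}.

In stage 1 nobody can move. In stage 2 the score of $t$ for $v$ falls to $-1$. His other permitted goods have score $-2$, so his only move is back to B. Nobody else can move, and the program waits for him.

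Consider the customers during stage 4. By Lemma~\ref{write}, in each block a good is used only by its old cell or its new cell. For a pair permitted earlier, neither of these cells is watched by the customer, so the score \eqref{customer} is at most $-2$. For the pair $(v,t)$ only the old cell is watched and $y_t=0$, so the score is at most $-1$. After stage 4 no cell watched by $v$ uses $t$, and switching $y_t$ on gives the score $-2$. So no customer moves after stage 2, and customers never have ties. Cells move only in stage 4, as Lemma~\ref{write} describes. This gives (R2), and shows that every sequence of steps is finite and can stop only in a resting configuration.

Finally we check (R1). While the program runs, no start rule applies: customers use no good other than $t$, and $R_t$ is restored only after $v$ has returned to B. Exactly one marker is set, so at most one guard holds. The guards that depend on outer players are those of the start rules, of the branches in stage 1, and of the waits. Each of them holds only when no outer player can move. The other guards are not affected by moves.
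\end{Proof}

\subsection{Choosing parameters}

We may assume that $\kappa$ is large. For bounded $\kappa\geqslant3$ the expression $\log\kappa-c_2\log\log\kappa$ is negative if $c_2$ is large enough. Put
\[
q=\lfloor\kappa/(\log\kappa)^7\rfloor .
\]
Then $2q+3\leqslant k$, $q\ell^7\leqslant N$ and $\ell=\log\kappa-O(\log\log\kappa)$.

There are $2\pi L$ cells and $\pi Hgr\leqslant\pi L/\ell$ customers. For $\pi\leqslant N$ we have
\[
q(\ell^6+\log\pi)\leqslant q\ell^6+q\ell+q\log(N/q)=O(N/\ell),
\]
because $N/q\geqslant\ell^7$. By Lemma~\ref{size} and Theorem~\ref{cascade}, the total number of players is
\[
2\pi L\,(1+O(1/\ell))+O(N/\ell).
\]
One page has $2L\leqslant2N/\ell^2$ cells. So we can choose $\pi$ such that this total is at most $N$ and $2\pi L=N(1-O(1/\ell))$. The depth is then
\[
2\ell^2gr\cdot\pi H=2\pi L\,(1-O(1/\ell))\,(\ell-O(\log\ell))=N(\log\kappa-O(\log\log\kappa)).
\]
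This completes the proof of Theorem~\ref{main}.

\medskip
Note that in this example the missing pairs belong to $o(N)$ players. They can be spread out at the cost of a constant factor. Replace each customer by $200\ell$ players who watch the same cells and share his missing goods as evenly as possible. The proof is unchanged. For large $q$ and $\pi\geqslant\ell^2$ we get a totally vulnerable network with $2q+3$ products in which more than $99\%$ of the players lack at least $\lfloor\ell/100\rfloor$ products each.

The examples use weights of very different sizes, and their improvement paths can be very long. We do not know the largest depth when all edges have the same weight. For a fixed number of products the constant factor also remains open: for three products we have shown only that $c_1N\leqslant D(N,3)\leqslant N\log3$ for large $N$.

\end{document}
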